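# EFFICIENT INFERENCE IN A PARTIAL LINEAR MODEL WITH STATIONARY ERGODIC RESIDUALS OF UNKNOWN LAW

Claude

*Autonomous unpublished manuscript*

> Responses indexed by time, or by the sites of a lattice, are related to covariates through
> $$Y_i=W_i\beta+\eta(X_i)+\mathscr E_i .$$
> Here $(X_i,\mathscr E_i)$ is a stationary ergodic process of unknown law, with $X_i\in[0,1]$. Given this process, the bounded real variables $W_i$ are independent, each with a law determined by $X_i$, and their mean conditional variance is positive. Either $E(W_i|X_i=x)$ is Hölder of order greater than $1/2$, or $\eta$ has this smoothness and the covariates are iid and independent of the residuals. We show that the information for $\beta$ is determined by the Fisher information of one residual given all the others. A single estimator attains the resulting bound whenever this information is finite, and has error $o_p(n^{-1/2})$ otherwise. The residuals need satisfy no mixing, Markov, linearity, symmetry or moment condition.

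## 1. Introduction

Let $\Lambda=\{1,\dots,N\}^k$ and $n=N^k$, where $k$ is fixed and $N\to\infty$. The case $k=1$ is that of a time series. We observe $(W_i,X_i,Y_i)$, $i\in\Lambda$, with

$$Y_i=W_i\beta+\eta(X_i)+m_{ni}+\mathscr E_i. \tag{1}$$

The covariate $W_i$ is real and bounded, and $X_i\in[0,1]$. The term $m_{ni}$ is a bounded, slowly changing trend, which is zero in the usual partial linear model. We want to estimate $\beta$ when $\eta$, the trend and all the distributions are unknown. Let $q(x)$ and $v(x)$ be the mean and variance of $W_i$ given $X_i=x$, and let $V=Ev(X_0)$.

For iid observations, with residuals independent of the covariates, the information for $\beta$ is $VI(g)$, where $I(g)$ is the Fisher information of the residual density. Cuzick (1992) and Schick (1993) attained the corresponding bound for unknown $g$ with finite variance. Bhattacharya and Zhao (1997, Theorem 6) removed the moment condition. They assumed a Lipschitz $\eta$, a Lipschitz design density with $X$-marginal bounded below, and a symmetric $g$ with bounded derivative and finite information. Later constructions for independent observations include those of Forrester, Hooper, Peng and Schick (2003) and Yu, Mammen and Park (2011).

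The efficiency results known to us for dependent residuals are of two kinds. In the first, a parametric filter turns the residuals into iid innovations, and the estimator adapts to the innovation density. The closest to our problem are Schick (1996, 1999), on the partial linear model with autoregressive and ARMA residuals; see Steigerwald (1992) for the linear model. In the second, the spectrum is nonparametric, but the target is the variance of generalized least squares [Hannan (1963), Hidalgo and Robinson (2002)]. Outside the Gaussian case, that variance is in general not the information bound.

Our aim is full efficiency with no model for the dependence. We let $(X_i,\mathscr E_i)$ be stationary and ergodic. As in the iid model, we require that $V>0$ and that, given this process, the $W_i$ are independent with laws determined by the $X_i$. We also require one smoothness condition: either $q$ is Hölder of order greater than $1/2$, or $\eta$ is, and the covariates are iid and independent of the residuals. The information is then

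$$J=E[v(X_0)\xi_0^2],$$

where $\xi_0$ is the location score of $\mathscr E_0$ given all the $X_j$ and all the other residuals. If no square-integrable score exists, $J=\infty$. We construct an estimator $\widehat\beta_n$ for which

$$\sqrt n(\widehat\beta_n-\beta)\to_{\mathscr L}\mathscr N(0,1/J),\qquad 1/\infty=0 .$$

For finite $J$, this cannot be improved in the local minimax sense, even if the law of the residual process is known. The result contains Theorem 6 of Bhattacharya and Zhao. To our knowledge it is new even in the linear model, where $X_i$ is constant.

The difficulty is that the ergodic theorem has no rate, whereas the usual constructions of efficient estimators depend on rates. We proceed as follows.

1. In Section 2, local asymptotic normality is derived from an integration-by-parts identity. No factorization of the likelihood is needed.
2. In Sections 3 and 4, the estimator is analyzed with the residuals held fixed, so that every rate comes from the $W_i$. The ergodic theorem is used only to show that the estimated information is asymptotically at least $J$.
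3. In Section 5, local asymptotic normality turns this one-sided statement into asymptotic linearity and consistency of the estimated information.

Several ingredients are borrowed. Matching on $X$ is used by Bhattacharya and Zhao. Estimating equations that draw their validity from $W-q(X)$ are due to Robins, Mark and Newey (1992). Linear adjustment by neighboring residuals is Papadakis's method for field trials [see Bartlett (1978)]. Our definition of information extends the variational definition of Huber (1964). The quadratic criterion used to fit the score appears in Cox (1985), Newey (1988) and Hyvärinen (2005). For symmetric location, the $o_p(n^{-1/2})$ conclusion under infinite information goes back to Stone (1975).

## 2. Asymptotic lower bound for stationary residuals

For $j\in\mathbb Z^k$, let $|j|$ be the maximum norm. Unless otherwise indicated, sums over $i$ run over $\Lambda$. Our conditions are the following.

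CONDITION A1. The field $(X_i,\mathscr E_i)$, $i\in\mathbb Z^k$, is stationary and ergodic with values in $[0,1]\times\mathbb R$, and $\eta$ is a Borel function.

CONDITION A2. Given this field, the $W_i$ are independent, and $W_i$ has a law $Q(\cdot|X_i)$ supported in a fixed bounded interval. Moreover, $V>0$.

CONDITION A3. For some $s\in(1/2,1]$, at least one of the following holds.

(a) The function $q$ is Hölder of order $s$.

(b) The function $\eta$ is Hölder of order $s$, and the $X_i$ are iid and independent of the field $\mathscr E$.

CONDITION A4. The $m_{ni}$ are nonrandom and uniformly bounded, and
$$n^{-1}\sum_{i,j\in\Lambda,\ |i-j|=1}|m_{ni}-m_{nj}|\to0.$$

REMARK 1. Under A3(a), $\eta$ is unrestricted, the $X_i$ may be dependent, and the residuals may depend on them. Under A3(b), $q$ is unrestricted, and A1 holds for every stationary ergodic $\mathscr E$. Neither case requires $X_0$ to have a density. Smoothness cannot be dropped altogether, even for iid data [Ritov and Bickel (1990)].

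We shall use the ergodic theorem of Wiener (1939): averages over $\Lambda$ of the translates of an integrable function of a stationary ergodic field converge to its mean, a.s. and in $L^1$.

Put $U_i=W_i-q(X_i)$, $R_i=\eta(X_i)+\mathscr E_i$ and $Z=(X_j,R_j)_{j\in\mathbb Z^k}$. A function $f$ of $z=(x_j,r_j)_j$ is *local* if it depends only on the coordinates in a finite set of sites, its window. Write $\partial_jf=\partial f/\partial r_j$, $\dot f=\partial_0f$ and $f_i(z)=f((x_{i+j},r_{i+j})_j)$.

Let $\mathscr F$ consist of the bounded Borel local functions that are continuously differentiable in $r_0$ with $\dot f$ bounded. Let $\mathscr F_0$ consist of the local functions that are infinitely differentiable and compactly supported in the coordinates of their window. Define

$$K(f)=E\big[v(X_0)\{2\dot f(Z)-f^2(Z)\}\big],\qquad J=\sup_{f\in\mathscr F}K(f). \tag{2}$$

A small multiple of $\arctan r_0$ shows that $0<J\le\infty$. The following lemma is proved in the Appendix.

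LEMMA 2.1. *Suppose that Conditions A1 and A2 hold.*

(a) *For $f\in\mathscr F$ and $\delta>0$, there is $u\in\mathscr F_0$ with $E(u-f)^2(Z)+E(\dot u-\dot f)^2(Z)<\delta$.*

(b) *$J<\infty$ if and only if there is a function $\xi_0$ of $Z$ with $E[v(X_0)\xi_0^2]<\infty$ and*

$$E[v(X_0)\dot f(Z)]=E[v(X_0)f(Z)\xi_0],\qquad f\in\mathscr F. \tag{3}$$

*In that case $J=E[v(X_0)\xi_0^2]$ and $\inf_{f\in\mathscr F_0}E[v(X_0)\{f(Z)-\xi_0\}^2]=0$.*

(c) *If the fields $X$ and $\mathscr E$ are independent, then $J=VI(\mathscr E)$, where*
$$I(\mathscr E)=\sup E\{2\dot f(\mathscr E)-f^2(\mathscr E)\},$$
*the supremum being over those $f\in\mathscr F$ that do not involve $x$. If $I(\mathscr E)<\infty$, then $\xi_0$ can be taken to be the function of $\mathscr E$ satisfying $E\dot f(\mathscr E)=E[f(\mathscr E)\xi_0]$ for these $f$, and $E\xi_0^2=I(\mathscr E)$.*

We make the choice in (c) whenever it is available, and write $\xi_i$ for the translates of $\xi_0$. Up to sign, $\xi_0$ is a logarithmic derivative in the sense of the theory of differentiable measures [Bogachev (2010)].

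For a bounded Borel function $a$, let $P^a_{n,t}$ be the law of the observations when $(\beta,\eta)$ is replaced by

$$(\beta+n^{-1/2}t,\ \eta-n^{-1/2}ta).$$

The trend, $Q$ and the law of $(X,\mathscr E)$ stay fixed. Let $L^a_{n,t}$ be the density, with respect to $P^a_{n,0}$, of the absolutely continuous part of $P^a_{n,t}$.

THEOREM 1. *Suppose that Conditions A1 and A2 hold and $J<\infty$. Let $a=q$; or, if the $X_i$ are iid and independent of $\mathscr E$, let $a$ be any bounded Borel function with $Ea(X_0)=EW_0$. Put*

$$\Delta_n(a)=n^{-1/2}\sum_i\{W_i-a(X_i)\}\xi_i,\qquad J(a)=E[\{W_0-a(X_0)\}^2\xi_0^2].$$

*Then, under the true parameter, $\Delta_n(a)\to_{\mathscr L}\mathscr N(0,J(a))$, and for each $t$,*

$$\log L^a_{n,t}=t\Delta_n(a)-\tfrac12t^2J(a)+o_p(1). \tag{4}$$

PROOF. First let $a=q$, so that $J(a)=J$, and write $\Delta_n=\Delta_n(q)$. Given $Z$, the summands of $\Delta_n$ are independent and centered. The conditional variance $n^{-1}\sum_i v(X_i)\xi_i^2$ tends to $J$. The conditional Lindeberg sum has expectation $E[U_0^2\xi_0^2;\,|U_0\xi_0|>\delta\sqrt n]\to0$. This proves the asymptotic normality.

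Represent a data point as $(x,w,y)$, where $y_i$ stands for $Y_i-W_i\beta-\eta(X_i)-m_{ni}$. Then $P^q_{n,u}$ is the law of

$$\omega_u=(X_i,\ W_i,\ R_i+n^{-1/2}uU_i)_{i\in\Lambda}.$$

For a bounded Borel function $F$ that is continuously differentiable in $y$ with bounded gradient, we claim that

$$\frac d{du}EF(\omega_u)=n^{-1/2}\sum_iE\Big[U_i\frac{\partial F}{\partial y_i}(\omega_u)\Big]=E[F(\omega_u)\Delta_n]. \tag{5}$$

For the second equality, apply (3), translated to site $i$, to

$$1\{v(X_i)>\delta\}\,v(X_i)^{-1}E[U_iF(\omega_u)\,|\,Z].$$

This is a translate of a member of $\mathscr F$. Its derivative in $R_i$ can be taken inside the expectation, because the conditional law of the $W_j$ does not involve $R$. Now let $\delta\to0$, using $E|U_i\xi_i|<\infty$ and the fact that $U_i=0$ a.s. on $\{v(X_i)=0\}$. This gives (5).

Next we approximate the score by a smooth statistic. Fix $t$ and $\delta>0$, and choose $f\in\mathscr F_0$ with $E[v(X_0)\{f(Z)-\xi_0\}^2]\le\delta^2$. Let

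$$S(x,w,y)=n^{-1/2}{\sum_i}'\{w_i-q(x_i)\}f_i(x,y),$$

where the prime restricts the sum to sites whose translated window lies in $\Lambda$. Conditional independence gives $E\{S(\omega_0)-\Delta_n\}^2\le\delta^2+o(1)$. By Taylor's formula, uniformly in $|u|\le|t|$,

$$S(\omega_u)-S(\omega_0)=\frac un{\sum_i}'\sum_jU_iU_{i+j}(\partial_jf)_i(Z)+O(n^{-1/2}).$$

Given $Z$, the coefficient of $u$ has variance $O(1/n)$ and mean $n^{-1}\sum_i'v(X_i)\dot f_i(Z)$. By the ergodic theorem and (3), this mean converges in $L^1$ to $E[v(X_0)f(Z)\xi_0]$, which is within $\delta\sqrt J$ of $J$. Letting $\delta$ decrease sufficiently slowly with $n$, we obtain statistics $S_n$ of the above form such that

$$\sup_{|u|\le|t|}E|\Delta_n+uJ-S_n(\omega_u)|\to0. \tag{6}$$

Let $\chi\ge0$ be a smooth function with compact support, and put
$$G_u=\chi(S_n)\exp(-uS_n+u^2J/2).$$
These functions are bounded uniformly in $n$ and $|u|\le|t|$. Applying (5) to $FG_u$, and accounting for the dependence of $G_u$ on $u$, we get

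$$\frac d{du}E[(FG_u)(\omega_u)]=E\big[(FG_u)(\omega_u)\{\Delta_n-S_n(\omega_u)+uJ\}\big].$$

Integrate from $0$ to $t$ and take the supremum over $|F|\le1$. By (6), the signed measure $G_tP^q_{n,t}-G_0P^q_{n,0}$ tends to zero in total variation. Hence, under the true parameter,

$$E\big[\chi(S_n)\,\big|L^q_{n,t}\exp(-tS_n+t^2J/2)-1\big|\big]\to0.$$

Since $S_n=\Delta_n+o_p(1)$ is tight and $\chi$ is arbitrary, (4) follows.

For the other choice of $a$, the variables $D_i=W_i-a(X_i)$ are iid, centered and independent of $\mathscr E$. Under $P^a_{n,t}$ we have $y=\mathscr E+n^{-1/2}tD$. The pair $(D,y)$ is sufficient for $t$, since the law of the covariates given $(D,y)$ is their law given $D$. Apply the case already proved to the model with regressor $D_i$, constant $X_i$ and $\eta=0$. □

By the local asymptotic minimax theorem [van der Vaart and Wellner (1996), Theorem 3.11.5], (4) has the following consequence. For any estimators $b_n$ and any bounded continuous loss $\ell(x)\ge0$ that is a nondecreasing function of $|x|$,

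$$\sup_{\mathcal T}\liminf_n\max_{t\in\mathcal T}E^a_{n,t}\,\ell\big(\sqrt n(b_n-\beta)-t\big)\ge E\,\ell\big(\mathscr N(0,1/J(a))\big), \tag{7}$$

where $\mathcal T$ ranges over finite sets.

Call $a$ *admissible* if $a=q$ under A3(a), or if $a$ is Lipschitz with $Ea(X_0)=EW_0$ under A3(b). Admissible perturbations preserve Condition A3. Under A3(b),
$$J(a)=J+I(\mathscr E)E(a-q)^2(X_0),$$
and admissible functions approximate $q$ in mean square. Thus, in both cases, the infimum of $J(a)$ over admissible $a$ is $J$. The variance bound is therefore $1/J$, even when the law of the residuals is known.

REMARK 2. In the following examples $\mathscr E$ is independent of $X$, so that $J=VI(\mathscr E)$. We write $\varphi=-g'/g$. The scores are verified by integration by parts.

(i) For iid residuals with density $g$ and $I(g)<\infty$, we have $\xi_0=\varphi(\mathscr E_0)$ and $I(\mathscr E)=I(g)$.

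(ii) Let $k=1$ and $\mathscr E_i=\rho(\mathscr E_{i-1},\dots,\mathscr E_{i-d})+\zeta_i$. Suppose that $\rho$ has bounded continuous partial derivatives $\rho_j$, and that $\zeta_i$ is independent of the past, with density $g$ and $I(g)<\infty$. Then
$$\xi_0=\varphi(\zeta_0)-\sum_{j=1}^d\rho_j(\mathscr E_{j-1},\dots,\mathscr E_{j-d})\varphi(\zeta_j),\qquad I(\mathscr E)=I(g)(1+E\|\nabla\rho\|^2).$$

(iii) For a Gaussian field with $\tau^2=\operatorname{Var}(\mathscr E_0|\mathscr E_j,\,j\ne0)>0$, the score is the interpolation error divided by $\tau^2$. Hence $I(\mathscr E)=\tau^{-2}$. Long memory is allowed.

(iv) Let $(\theta_0,\theta_1)$ be uniform on the unit square and $\theta_{i+1}=\theta_i+\theta_{i-1}\pmod 1$, $i\in\mathbb Z$. This sequence is generated by an ergodic automorphism of the torus. The variables $\mathscr E_i=\Phi^{-1}(\theta_i)$ are standard normal and pairwise independent, so neither their marginal law nor their spectrum distinguishes them from Gaussian white noise. However, $\mathscr E_0=H(\mathscr E_1,\mathscr E_2)$ for a Borel function $H$. The test functions $\sin[\lambda\{r_0-H(r_1,r_2)\}]$, with $\lambda\to\infty$, give $I(\mathscr E)=\infty$.

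## 3. A cell-matched initial estimator of $\beta$

Divide $[0,1]$ into equal cells of length
$$h=1/\lceil n\exp(-\sqrt{\log n})\rceil,$$
and let $\bar X_i$ be the midpoint of the cell containing $X_i$. For an array $u=(u_i)_{i\in\Lambda}$, let $u_i^\circ$ be $u_i$ minus the average of those $u_j$ with $\bar X_j=\bar X_i$. The map $u\mapsto u^\circ$ is an orthogonal projection.

Let $p=\lceil\log n\rceil$. The initial estimator $\widetilde\beta_n$ is the smallest minimizer over $[-p,p]$ of $|M_n(b)|$, where

$$M_n(b)=n^{-1}\sum_iW_i^\circ\arctan(Y_i-bW_i). \tag{8}$$

We study it in a setting with no stochastic model for the residuals. Lemma 4.1 will reduce model (1) to this setting by conditioning. All quantities in the next condition may depend on $n$, except the constants $C<\infty$ and $s\in(1/2,1]$.

CONDITION B. The $\bar X_i$ are nonrandom. The $W_i$ are independent, with $|W_i|\le C$, means $q_i$ and variances $v_i$. The responses are $Y_i=\beta W_i+r_i+e_i$, where $|\beta|\le C$, the $r_i$ are nonrandom, and the $e_i$ are any random variables with $|e_i|\le Ch^s$. Finally,

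$$|q_i-q_j|\le Ch^s\ \text{ if }\bar X_i=\bar X_j,\qquad n^{-1}\sum_iv_i1\{|r_i|\le C\}\ge1/C.$$

Call a sequence *tame* if it is $O_p(p^L)$ for some $L$, and *negligible* if it is $o_p(p^{-L})$ for every $L$. For vectors and matrices these terms refer to the norm. A tame sequence times a negligible one is negligible. Both $(nh)^{-1}$ and $\sqrt n\,h^s$ are negligible.

Under Condition B, put $D_i=W_i-q_i$. Then $|q_i^\circ|\le Ch^s$, and $E\sum_i(D_i-D_i^\circ)^2\le C^2/h$ because there are $1/h$ cells. Therefore

$$n^{-1}\sum_i|W_i^\circ-D_i|\quad\text{is negligible}, \tag{9}$$

and, for any array $u$,

$$n^{-1/2}\sum_iW_i^\circ u_i=n^{-1/2}\sum_iD_iu_i^\circ+O\big(\sqrt n\,h^s\max_i|u_i|\big). \tag{10}$$

THEOREM 2. *Under Condition B, $\sqrt n(\widetilde\beta_n-\beta)=O_p(p^2)$.*

PROOF. Write $\alpha=\arctan$, and for $|t|\le2p$ let

$$H_n(t)=n^{-1}\sum_iW_i^\circ\alpha(r_i+tW_i),\qquad\mu_n(t)=n^{-1}\sum_iE[D_i\alpha(r_i+tW_i)].$$

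Uniformly in $t$, $M_n(\beta-t)=H_n(t)+O(h^s)$. By (10), $H_n(0)=O_p(n^{-1/2})$. Also, $\mu_n(0)=0$.

By (9), $H_n'(t)-\mu_n'(t)$ differs by a uniformly negligible amount from

$$Q_n(t)=n^{-1}\sum_i\big\{D_iW_i\alpha'(r_i+tW_i)-E[D_iW_i\alpha'(r_i+tW_i)]\big\}.$$

Both $Q_n(t)$ and $Q_n'(t)$ are averages of independent, centered, uniformly bounded variables. Hence

$$E\sup_{|t|\le2p}|Q_n(t)|\le E|Q_n(0)|+\int_{-2p}^{2p}E|Q_n'(t)|\,dt=O(pn^{-1/2}).$$

Let $W_i'$ be an independent copy of $W_i$. For $t\ne0$ and some constant $c>0$,

$$\begin{aligned}\frac{\mu_n(t)}t&=\frac1{2nt}\sum_iE\big[(W_i-W_i')\{\alpha(r_i+tW_i)-\alpha(r_i+tW_i')\}\big]\\&\ge\frac1n\sum_i\frac{v_i}{1+(|r_i|+2pC)^2}\ \ge\ cp^{-2}.\end{aligned}$$

So, with probability tending to 1, $|H_n(t)-H_n(0)|\ge c|t|/(2p^2)$ for all $|t|\le2p$. Take $t=\beta-\widetilde\beta_n$ and use $|M_n(\widetilde\beta_n)|\le|M_n(\beta)|=O_p(n^{-1/2})$. □

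## 4. Estimation of the efficient score

Fix a sequence of smooth local functions $\psi^1,\psi^2,\dots$, with $\psi^1=\frac12\arctan r_0$, having the following properties.

1. The window of $\psi^l$ lies in $\{|j|\le l\}$.
2. Each $\psi^l$, and each of its first and second partial derivatives in the $r_j$, is bounded by 1.
3. For $f\in\mathscr F_0$ and $\delta>0$, some finite linear combination $u$ of the $\psi^l$ satisfies $\sup|u-f|+\sup|\dot u-\dot f|<\delta$.

To obtain such a sequence, take for each window a countable $C^1$-dense set of smooth compactly supported functions. Rescale these and enumerate them, with repetitions if necessary.

Let $\Lambda_p$ be the set of $i$ such that $i+j\in\Lambda$ for all $|j|\le p$. It contains all but $o(n)$ sites. For $y\in\mathbb R^\Lambda$ and $i\in\Lambda_p$, define the $p$-vectors

$$\Psi_i(y)=\big(\psi^l_i(\bar X,y)\big)_{l\le p},\qquad\dot\Psi_i(y)=\partial\Psi_i(y)/\partial y_i.$$

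Set both equal to zero for $i\notin\Lambda_p$. With $\widehat y=Y-\widetilde\beta_nW$, let

$$\widehat A=\frac1n\sum_i(W_i^\circ)^2\dot\Psi_i(\widehat y),\qquad\widehat B=\frac1n\sum_i(W_i^\circ)^2\Psi_i^\circ(\widehat y)\Psi_i^\circ(\widehat y)^T+p^{-1}\mathrm{Id}. \tag{11}$$

Put $\widehat\gamma=\widehat B^{-1}\widehat A$. Then $\widehat\gamma^T\Psi_i^\circ(\widehat y)$ is the fitted score at site $i$. The estimated information and the final estimator are

$$\widehat J_n=\widehat\gamma^T\widehat A,\qquad\widehat\beta_n=\widetilde\beta_n+\frac1{n\widehat J_n}\sum_iW_i^\circ\,\widehat\gamma^T\Psi_i(\widehat y). \tag{12}$$

If $\widehat J_n=0$, take $\widehat\beta_n=\widetilde\beta_n$. The construction uses no sample splitting and no estimate of $\eta$.

Under Condition B, define $A$ and $B$ by replacing $(W_i^\circ)^2$ with $v_i$ and $\widehat y$ with $r$ in (11). These quantities are nonrandom. Let $\gamma=B^{-1}A$ and

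$$J_n=\gamma^TA=\max_{c\in\mathbb R^p}(2c^TA-c^TBc),\qquad T_n=\frac1{\sqrt n\,J_n}\sum_iD_i\,\gamma^T\Psi_i^\circ(r). \tag{13}$$

THEOREM 3. *Suppose that Condition B holds.*

(a) *$J_n$ is tame, $\liminf J_n>0$, $ET_n=0$ and $ET_n^2\le1/J_n$.*

(b) *$\widehat J_n-J_n$ and $\sqrt n(\widehat\beta_n-\beta)-T_n$ are negligible.*

(c) *If the $r_i$ are changed by nonrandom amounts that are uniformly $O(n^{-1/2})$, then $T_n$ changes by a negligible amount.*

(d) *For each $z>0$,*
$$\liminf_nP\big\{(n\widehat J_n)^{1/2}|\widehat\beta_n-\beta|\le z\big\}\ge2\Phi(z)-1.$$

PROOF. The entries of $A,B,\widehat A,\widehat B$ are uniformly bounded, and $B^{-1}$ and $\widehat B^{-1}$ have norm at most $p$. So $\gamma$, $\widehat\gamma$ and $J_n$ are tame. The first coordinate of $A$ is
$$A_1=\frac1{2n}\sum_{i\in\Lambda_p}\frac{v_i}{1+r_i^2},$$
which is eventually bounded away from zero. The same is then true of $J_n\ge A_1^2/B_{11}$. Finally, $T_n$ is centered and
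$$ET_n^2=J_n^{-2}\gamma^T(B-p^{-1}\mathrm{Id})\gamma\le1/J_n.$$
This proves (a).

For (b), let $\theta=\beta-\widetilde\beta_n$, so that $\widehat y=r+\theta W+e$. By Theorem 2, $\sqrt n\theta$ is tame. In (11), replace $\widehat y$ by $r$, then $(W_i^\circ)^2$ by $D_i^2$, and then $D_i^2$ by $v_i$. The three errors are negligible, by the derivative bounds, by (9) and by Chebyshev's inequality, respectively. Thus $\widehat A-A$ and $\widehat B-B$ are negligible. Since the inverses are tame, so are their products with bounded vectors, and it follows that $\widehat\gamma-\gamma$ and $\widehat J_n-J_n$ are negligible.

By Taylor's formula,

$$n^{-1/2}\sum_iW_i^\circ\Psi_i(\widehat y)=n^{-1/2}\sum_iW_i^\circ\Psi_i(r)+\sqrt n\,\theta\,\Gamma_n+\rho_n,$$

where

$$\Gamma_n=\frac1n\sum_{i\in\Lambda_p}\sum_{|j|\le p}W_i^\circ W_{i+j}\frac{\partial\Psi_i}{\partial y_{i+j}}(r).$$

The remainder $\rho_n$ is at most a tame multiple of $\sqrt n(\theta^2+h^s)$, and so is negligible.

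By (9), we may replace $W_i^\circ$ by $D_i$ in $\Gamma_n$. The resulting vector has mean $A$, because $E[D_iW_{i+j}]=v_i1\{j=0\}$. Its summands at sites more than $2p$ apart are independent, so its variance is a tame multiple of $1/n$. Hence $\Gamma_n-\widehat A$ is negligible. Using (10), we obtain

$$n^{-1/2}\sum_iW_i^\circ\Psi_i(\widehat y)=n^{-1/2}\sum_iD_i\Psi_i^\circ(r)+\sqrt n\,\theta\widehat A+\text{a negligible term}.$$

The first sum on the right is tame. On substitution in (12), the terms in $\theta$ cancel, since $\widehat\gamma^T\widehat A=\widehat J_n$. Replacing $\widehat\gamma/\widehat J_n$ by $\gamma/J_n$ gives (b).

Under the change in (c), the weights $J_n^{-1}\gamma^T\Psi_i^\circ(r)$ move by $O(p^Ln^{-1/2})$ for some $L$, uniformly in $i$. The change in $T_n$ is therefore centered with variance $O(p^{2L}/n)$.

For (d), note that $\sqrt{J_n}\,T_n$ is a sum of independent centered terms that are uniformly $o(1)$, and has variance at most 1. By Lindeberg's theorem, each of its subsequential limit laws is centered normal with variance in $[0,1]$. By (a) and (b), it differs from $(n\widehat J_n)^{1/2}(\widehat\beta_n-\beta)$ by $o_p(1)$. □

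REMARK 3. Theorem 3 holds along every sequence of arrays satisfying Condition B with given $C$ and $s$. It therefore holds uniformly over such arrays and can be applied conditionally. Part (d) gives asymptotically conservative confidence intervals under Condition B alone, so the residuals may be nonstationary or even deterministic.

We now return to model (1).

LEMMA 4.1. *Under Conditions A1–A4, there are $\sigma$-fields $\mathscr G_n$ and a constant $C$ such that, with probability tending to 1, Condition B holds conditionally on $\mathscr G_n$. Moreover,*

$$\max_i|r_i-R_i-m_{ni}|\le Ch^s,\qquad\max_iE\{|v_i-v(X_i)|+|v_i-\bar v_i|\}\to0, \tag{14}$$

*where $\bar v_i=E[v(X_i)|\bar X_i]$. For admissible $a$ and fixed $t$, Condition B also holds in this sense under $P^a_{n,t}$. There $\beta$ is replaced by $\beta+n^{-1/2}t$, and the $r_i$ are changed by $\mathscr G_n$-measurable amounts that are uniformly $O(n^{-1/2})$.*

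PROOF. For a bounded Borel function $u$,
$$E\big|E[u(X_0)|\bar X_0]-u(X_0)\big|\to0.$$
This is clear for continuous $u$, and follows in general by approximation in $L^1$.

Under A3(a), condition on $(X,\mathscr E)$. Take $r_i=R_i+m_{ni}$, $e_i=0$, $q_i=q(X_i)$ and $v_i=v(X_i)$.

Under A3(b), condition on $(\bar X,\mathscr E)$. Take
$$r_i=\eta(\bar X_i)+m_{ni}+\mathscr E_i,\qquad e_i=\eta(X_i)-\eta(\bar X_i).$$
The $W_i$ are conditionally independent. Their means $E(W_i|\bar X_i)$ are constant on cells, and $v_i=\bar v_i+\operatorname{Var}(q(X_i)|\bar X_i)$.

In both cases (14) follows. For large $C$, the ergodic theorem gives
$$n^{-1}\sum_iv_i1\{|r_i|\le C\}\ge E[v(X_0);\,|R_0|\le C/2]-o_p(1),$$
and the expectation exceeds $1/C$. This verifies Condition B. For the last assertion, make the same choices with $\eta-n^{-1/2}ta$ in place of $\eta$. □

From now on, $J_n$ and $T_n$ are given by (13) with these choices. We set $T_n=0$ if $J_n=0$. Note that $J_n$ is $\mathscr G_n$-measurable.

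LEMMA 4.2. *Under Conditions A1–A4, $P(J_n>J')\to1$ for every $J'<J$.*

PROOF. For $f\in\mathscr F$ and large $n$, let

$$K_n(f)=n^{-1}\sum_{i\in\Lambda_p}v_i\,(2\dot f-f^2)_i(\bar X,r).$$

If $u$ is a uniformly bounded array, then by (14),

$$\frac1n\sum_iv_i(u_i^\circ)^2=\frac1n\sum_i\bar v_i(u_i^\circ)^2+o_p(1)\le\frac1n\sum_i\bar v_iu_i^2+o_p(1)=\frac1n\sum_iv_iu_i^2+o_p(1).$$

The inequality holds because $\bar v_i$ is nonnegative and constant on cells. The maximum in (13) now shows that

$$J_n\ge K_n(f)-o_p(1)\quad\text{for each fixed linear combination $f$ of the }\psi^l. \tag{15}$$

By Lemma 2.1(a), there is $f\in\mathscr F_0$ with $K(f)>J'$. We first modify $f$ to make it insensitive to the trend. Let $\lambda_L(r)$ be the unique root $\lambda$ of

$$L^{-k}\sum_{j\in\{1,\dots,L\}^k}\arctan(r_j-\lambda)=E\arctan R_0.$$

This function is smooth and does not involve $r_0$. It is nondecreasing in each coordinate, and increases by $c$ when $c$ is added to all coordinates. In particular, it is Lipschitz. By the ergodic theorem and the strict monotonicity of $\lambda\mapsto E\arctan(R_0-\lambda)$, we have $\lambda_L(R)\to0$ a.s. as $L\to\infty$.

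Put $f^*(x,r)=f(x,r-\lambda_L(r))$, the subtraction being made in every coordinate. Then $\dot f^*(x,r)=\dot f(x,r-\lambda_L(r))$. By dominated convergence, we can fix $L$ so that $K(f^*)>J'$.

Both $f^*$ and $\dot f^*$ are bounded and Lipschitz, and are unchanged when a constant is added to all the $r_j$. In the $i$th term of $K_n(f^*)$, we may therefore subtract $m_{ni}$ from all the $r$-coordinates. The arguments then differ from those of $f_i^*(Z)$ by at most
$$O(h^s)+\max_j|m_{n,i+j}-m_{ni}|,$$
where $j$ ranges over the fixed window. By Condition A4, the average of this bound over $i$ tends to zero. So (14) and the ergodic theorem give $K_n(f^*)\to K(f^*)$ in probability.

Next let $\chi$ be a smooth compactly supported function of the $r$-coordinates in the window. Choose it with $0\le\chi\le1$, $|\dot\chi|\le1$, and $\chi=1$ when all these coordinates lie in $[-M,M]$. Then $f^*\chi\in\mathscr F_0$. The difference $|K_n(f^*\chi)-K_n(f^*)|$ is at most a constant, independent of $M$, times the proportion of sites with $|r_i|>M$. By the ergodic theorem and the boundedness of the trend, the upper limit of this proportion is arbitrarily small for large $M$.

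Finally, approximate $f^*\chi$ as in property 3 of the sequence $\psi^l$, and apply (15). □

## 5. An efficient estimator of $\beta$

The complete procedure is as follows. Center the $W_i$ within cells and compute $\widetilde\beta_n$ from (8). Fit the score to windows of neighboring observations by (11), and make the correction (12). The procedure does not depend on $s$, or on which part of Condition A3 holds.

THEOREM 4. *Suppose that Conditions A1–A4 hold. Let $J\in(0,\infty]$ be given by (2), and let $\widehat\beta_n$ and $\widehat J_n$ be given by (12).*

(a) *If $J<\infty$, then*

$$\sqrt n(\widehat\beta_n-\beta)=\frac1{J\sqrt n}\sum_i\{W_i-q(X_i)\}\xi_i+o_p(1)\ \to_{\mathscr L}\ \mathscr N(0,1/J). \tag{16}$$

*For each admissible $a$ and each $t$, $\sqrt n(\widehat\beta_n-\beta)-t$ has the same limit under $P^a_{n,t}$. Thus $\widehat\beta_n$ attains the supremum over admissible $a$ of the lower bounds (7).*

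(b) *If $J=\infty$, then $\sqrt n(\widehat\beta_n-\beta)\to0$ in probability.*

(c) *In both cases $\widehat J_n\to J$ in probability. For $z>0$, the interval $\widehat\beta_n\pm z(n\widehat J_n)^{-1/2}$ has asymptotic coverage at least $2\Phi(z)-1$, with equality if $J<\infty$.*

PROOF. By Lemma 4.1 and Remark 3, Theorem 3 applies conditionally on $\mathscr G_n$. It yields the lower bound on coverage, and also

$$\sqrt n(\widehat\beta_n-\beta)=T_n+o_p(1),\qquad\widehat J_n=J_n+o_p(1),\qquad E(T_n^2|\mathscr G_n)\le1/J_n. \tag{17}$$

If $J=\infty$, then $J_n\to\infty$ in probability by Lemma 4.2. This proves (b), and (c) in that case.

Now let $J<\infty$. By Lemma 4.2, there are numbers $\delta_n\to0$ such that the events $\Omega_n=\{J_n\ge J-\delta_n\}\in\mathscr G_n$ have probability tending to 1. By (17),

$$E(T_n^21_{\Omega_n})\le E(J_n^{-1}1_{\Omega_n})\le(J-\delta_n)^{-1}. \tag{18}$$

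Hence $(T_n,\Delta_n(q))$ is tight. Let $(T,\Delta)$ be its limit in law along some subsequence. By Fatou's lemma and Theorem 1,
$$ET^2\le1/J,\qquad E\Delta^2=J.$$
We shall show that $E(T\Delta)=1$.

Fix an admissible $a$. Passing to a further subsequence, we may assume that $(T_n,\Delta_n(q),\Delta_n(a))$ converges in law to $(T,\Delta,\Delta_a)$. We compute the limit law of $\sqrt n(\widehat\beta_n-\beta)$ under $P^a_{n,t}$ in two ways.

First, generate the perturbed observations from the same variables $(W,X,\mathscr E)$. By the last assertion of Lemma 4.1 and Theorem 3(b) and (c), the estimator computed from them satisfies
$$\sqrt n(\widehat\beta_n-\beta)=t+T_n+o_p(1). \tag{19}$$
The limit law is therefore that of $T+t$.

Second, use (4) and Le Cam's third lemma [van der Vaart and Wellner (1996), Theorem 3.10.7]. These show that the limit law assigns to a Borel set $H$ the probability $E[1\{T\in H\}\exp(t\Delta_a-t^2J(a)/2)]$.

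Equating the means of the two expressions gives

$$E\big[T\exp\{t\Delta_a-t^2J(a)/2\}\big]=ET+t,\qquad t\in\mathbb R.$$

Since $T$ is square integrable and $\Delta_a$ is normal, we may differentiate at $t=0$. This gives $E(T\Delta_a)=1$.

Under A3(a) we have $a=q$, so $E(T\Delta)=1$. Under A3(b), the variables $(a-q)(X_i)$ are iid, centered and independent of the $\xi_j$. Fatou's lemma then gives
$$E(\Delta_a-\Delta)^2\le I(\mathscr E)E(a-q)^2(X_0).$$
The right side can be made arbitrarily small, so again $E(T\Delta)=1$.

It follows that

$$E(T-\Delta/J)^2=ET^2-2/J+1/J\le0.$$

Thus $T=\Delta/J$ a.s. for every subsequential limit, and so $T_n-\Delta_n(q)/J\to0$ in probability. Together with (17), (19) and Theorem 1, this proves (a).

It remains to prove (c) for finite $J$. We now know that $T_n1_{\Omega_n}\to_{\mathscr L}\mathscr N(0,1/J)$. By Fatou's lemma and (18), $E(J_n^{-1}1_{\Omega_n})\to1/J$. The nonnegative variables $(J-\delta_n)^{-1}-J_n^{-1}1_{\Omega_n}$ therefore tend to zero in mean. Hence $J_n$, and with it $\widehat J_n$, tends to $J$ in probability. Exact asymptotic coverage follows from (16). □

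REMARK 4. The assumptions of Bhattacharya and Zhao (1997) imply A1, A2, A3(b) and A4, with $k=1$ and no trend. By Remark 2(i), (16) is then the conclusion of their Theorem 6. For this, only a Lipschitz $\eta$, a bounded $W$, $V>0$ and $I(g)<\infty$ are needed from their conditions. The same estimator is efficient for the autoregressions and Gaussian fields of Remark 2 whenever they are stationary and ergodic. In example (iv) its error is $o_p(n^{-1/2})$.

REMARK 5. Independence is the least favorable case for a given residual marginal. Suppose that $\mathscr E$ is independent of $X$, and that $\mathscr E_0$ has a positive, continuously differentiable density $g$ with $I(g)<\infty$. Test functions of $r_0$ alone give $I(\mathscr E)\ge I(g)$.

If equality holds, then $\xi_0=\varphi(\mathscr E_0)$, because $E(\xi_0|\mathscr E_0)=\varphi(\mathscr E_0)$. Let $b$ be continuous and compactly supported with $\int bg=0$, and put $u(y)=g(y)^{-1}\int_{-\infty}^ybg$. Then $u$ has compact support and $u'-\varphi u=b$. Apply the identity in Lemma 2.1(c) to $u(r_0)w$, where $w$ is a bounded local function of the other residuals. It gives $E[b(\mathscr E_0)w]=0$. So $\mathscr E_0$ is independent of the other residuals, and the field is iid. For such marginals, every departure from independence within Conditions A1–A4 makes the limiting variance of $\widehat\beta_n$ strictly smaller than $\{VI(g)\}^{-1}$.

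REMARK 6. The conditional independence of the $W_i$ is used throughout, and we have not treated regressors that remain serially dependent given the $X_i$. Efficiency is asserted for each fixed law of the residuals, and not uniformly over all such laws. When $J=\infty$, no optimal rate is claimed. The choices of $h$, $p$ and the $\psi^l$ were made to cover all these laws at once, and their tuning in finite samples has not been studied.

## APPENDIX

PROOF OF LEMMA 2.1. (a) Write $f=f(r_0,y)$, where $y$ collects the other coordinates in the window. Multiply $f$ by $\chi(r_0/M)$, where $\chi$ is smooth, compactly supported and equal to 1 near zero. As $M\to\infty$, the product and its $r_0$-derivative converge boundedly and pointwise to $f$ and $\dot f$. So we may assume that $f$ vanishes for $|r_0|\ge M$.

Extend $f(\cdot,y)$ periodically from $[-2M,2M]$ and form its Fejér means. Multiply them by a fixed smooth function that equals 1 on $[-M,M]$ and is supported in $(-2M,2M)$. The resulting functions and their $r_0$-derivatives again converge boundedly and pointwise to $f$ and $\dot f$.

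Each of these functions is a finite sum of products $u(r_0)w(y)$, where $u$ is smooth with compact support and $w$ is bounded and Borel. It remains to approximate each $w$ by a smooth compactly supported function, in $L^2$ of the law of the corresponding coordinates of $Z$.

(b) Consider the Hilbert space of functions of $Z$ with squared norm $E[v(X_0)f^2]$. The linear space $\mathscr F$ is dense in it, because bounded local functions are dense and can be approximated by smooth ones.

If $J<\infty$, then $K(\lambda f)\le J$ for every real $\lambda$, and hence
$$\{E[v(X_0)\dot f]\}^2\le J\,E[v(X_0)f^2].$$
The Riesz representation theorem supplies $\xi_0$ satisfying (3). Conversely, (3) implies
$$K(f)=E[v(X_0)\xi_0^2]-E[v(X_0)(f-\xi_0)^2].$$
By density, the supremum is $E[v(X_0)\xi_0^2]$. The assertion about $\mathscr F_0$ follows from (a).

(c) If $f\in\mathscr F$ does not involve $x$, then $(x,r)\mapsto f((r_j-\eta(x_j))_j)$ belongs to $\mathscr F$. By independence, its value of $K$ is $V\,E\{2\dot f(\mathscr E)-f^2(\mathscr E)\}$. Thus $J\ge VI(\mathscr E)$, which settles the case $I(\mathscr E)=\infty$.

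If $I(\mathscr E)<\infty$, the argument in (b), applied to $\mathscr E$ with weight 1, gives the stated $\xi_0$. For a general $f\in\mathscr F$, condition on $X$ and apply the identity defining $\xi_0$ to $e\mapsto f(X,(\eta(X_j)+e_j)_j)$. Multiplying by $v(X_0)$ and integrating gives (3). Hence $J=E[v(X_0)\xi_0^2]=VI(\mathscr E)$. □
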